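# Limits of Fast Controlled Generation from Language Models with Nucleus Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive rejection sampling draws a token from a masked next-token distribution after very few calls to a black-box constraint. Decoders, however, often follow the mask with *nucleus (top-p) truncation*. We show that the speedup does not generally survive this step, and we determine how much of it does.

We consider constraints that retain at least a fixed fraction of the model's probability, so that untruncated sampling takes $O(1)$ checks. Cost and total variation error are averaged over a nucleus threshold uniform on $[\rho_0,1]$. In this setting we find the optimal worst-case number of checks, up to constant factors, at every error level $\varepsilon$. The result covers every next-token distribution if $\rho_0<1/2$. For larger $\rho_0$, it requires that truncation discard a non-negligible share of the mass outside the top token.

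Let $n$ be the vocabulary size, $R$ the rank of a token drawn from the model, and $w$ the mass outside the top token. Exact sampling takes $\Theta(1+w\,\mathbb E R)$ checks. For $0<\varepsilon\le n^{-3}$, the cost is $\Theta(1+w\,\mathbb E\min\{R,\sqrt{R\ln(1/\varepsilon)}\})$. We also give fixed-threshold examples that need $\Omega(n)$ checks. For exact samplers, one of them has a constraint that rejects nothing.

## 1 Introduction

A language model that writes code, queries or structured data is often paired with a checker that says which tokens may come next. **Token masking** calls the checker on the whole vocabulary. Lipkin et al. (2025) showed that **adaptive rejection sampling** (ARS) yields the same distribution with at most $1/Z$ expected checks, where $Z$ is the model's probability of a valid token. Their weighted variant, AWRS, also supplies importance weights for sequential Monte Carlo.

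Masking is frequently combined with **nucleus sampling** (Holtzman et al., 2020), which keeps the most probable tokens up to a cumulative mass $\rho$. Lipkin et al. (App. H.4) describe two ways to combine their sampler with truncation. Both compute the nucleus from the *unconstrained* model, and the authors caution that both can eliminate every valid choice. A decoder that masks first and then truncates the renormalized distribution always keeps a valid token when one exists. Can that decoder also be simulated with a handful of checks?

The difficulty is that membership in the nucleus now depends on $Z$, which rejection sampling never computes. Tokens far down the tail may have no chance of being emitted, yet their validity moves the edge of the nucleus.

We make three contributions.

- **Linear lower bounds at a fixed threshold.** An exact sampler can need $\Omega(n)$ checks when every token is valid. Importance weights of bounded relative variance do not help. Near a tie, even a small constant error needs $\Omega(n)$ checks (§3.1).
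- **A tight bound for each prior and each error level.** For $Z$ bounded below, and on average over the threshold, we characterize the optimal cost under the condition on the prior described above (§3.2). Exact sampling is governed by $\mathbb E R$. Sampling with error $n^{-3}$ is governed by $\mathbb E\sqrt R$, up to a factor $\sqrt{\ln n}$.
- **A sampler that attains the bound.** It wraps ARS in a sequential test of nucleus membership (§4).

## 2 Background

**Constrained token distributions.** The vocabulary is $\{1,\dots,n\}$ with $n\ge2$. It is ordered so that the **prior** satisfies $p_1\ge\dots\ge p_n>0$, with ties broken by index. A token $R\sim p$ is therefore its own rank. Write

$$F_x=\sum_{i<x}p_i,\qquad t_j=\sum_{i>j}p_i,\qquad w=t_1=1-p_1 .$$

A **constraint** is a nonempty set $C$ of valid tokens, with mass $Z=p(C)$.

**Adaptive rejection sampling.** ARS draws from $p$ without replacement until it finds a valid token. Its output has law $p(\cdot\mid C)$. Its expected number of checks is $1+\sum_{x\notin C}p_x/(p_x+Z)\le1/Z$ (Lipkin et al., 2025, App. G.2).

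**Masking, then truncating.** Let $A_x$ be the valid mass strictly before $x$, and let $B_x=Z-A_x$. For a threshold $\rho\in(0,1]$, the **nucleus** and the **target** are

$$K_\rho(C)=\{x\in C:A_x<\rho Z\},\qquad \nu_{\rho,C}=p(\cdot\mid K_\rho(C)).$$

Thus $K_\rho(C)$ is the shortest initial segment of $C$ with mass at least $\rho Z$.

**Samplers.** A **sampler** is any randomized algorithm that knows $p$ and $\rho$, adaptively checks whether tokens belong to $C$, and returns a token $X$. Its cost $N$ is the number of distinct tokens checked. Its error is the total variation distance between the law of $X$ and $\nu_{\rho,C}$. All other computation is free.

## 3 Our Lower Bounds

### 3.1 Warm-up: A Fixed Threshold

A valid token $x$ lies in the nucleus exactly when $B_x>(1-\rho)A_x/\rho$. An exact sampler must find that much valid mass before it returns $x$. For $x\in K_\rho(C)$, let $k(x)$ be the least number of valid tokens in $[x,n]$ whose total mass exceeds $(1-\rho)A_x/\rho$. For the first valid token, set $k(x)=0$ instead.

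**Proposition 1.** *Fix $p$ and $\rho$.*

*(a) If a sampler is exact for every constraint, then on every constraint $\mathbb EN\ge\mathbb E_{x\sim\nu_{\rho,C}}\,k(x)$.*

*(b) Suppose a sampler also returns a weight $W\ge0$, with $\mathbb E[W\mathbf 1\{X=x\}]=p_x\mathbf 1\{x\in K_\rho(C)\}$ for all $x$ and $C$. Then on every constraint*

$$\mathbb EN\ge\frac{(\mathbb EW)^2}{\mathbb E[W^2]}\Big(\mathbb E_{x\sim\nu_{\rho,C}}\sqrt{k(x)}\Big)^2 .$$

(App. B)

For example, take the uniform prior with $n=10^5$ and $\rho=0.9$, and let every token be valid. Then $k(x)=\lfloor(x-1)/9\rfloor+1$ for $2\le x\le90{,}000$. ARS makes one check, whereas an exact nucleus sampler averages at least 5,000. A properly weighted sampler averages at least 4,400 times its effective sample fraction $(\mathbb EW)^2/\mathbb E[W^2]$.

Allowing error does not help when the threshold falls on a tie.

**Proposition 2.** *For every $\rho\in[1/2,1)$ and even $n\ge4$, there is a prior with the following property. Any sampler with error at most $(1-\rho)/8$ on all constraints with $Z\ge7/8$ has $\mathbb EN\ge(1-\rho)(n-2)/8$ on one of them.* (App. B)

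### 3.2 The Optimal Cost on Average over the Threshold

Proposition 2 tunes the instance to $\rho$. To measure the cost without such tuning, we average over the threshold. The sampler is still told $\rho$, and it is compared with the target for that $\rho$.

**Definition 1.** Fix $\rho_0,z\in(0,1)$, and let $\rho$ be uniform on $[\rho_0,1]$. A sampler is **$\varepsilon$-accurate** if its error, averaged over $\rho$, is at most $\varepsilon$ for every $C$ with $Z\ge z$. Define

$$Q_p(\varepsilon)=\inf_{\varepsilon\text{-accurate samplers}}\ \max_{C:\,Z\ge z}\ \mathbb EN,$$

where the expectation includes $\rho$.

The lower bound assumes that truncating the prior at $\rho_0$ discards a fixed share $\kappa>0$ of the mass outside the top token:

$$p\{x:F_x\ge\rho_0\}\ge\kappa w.\tag{T}$$

If $p_1\ge\rho_0$, then (T) holds with $\kappa=1$. Otherwise the retained mass is less than $\rho_0+p_1<2\rho_0$. Hence, **when $\rho_0<1/2$, every prior satisfies (T)** with $\kappa=1-2\rho_0$.

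**Definition 2.** For $\varepsilon\ge0$ and $1\le j<n$, let

$$L_j(\varepsilon)=\max\Big\{0,\ \ln\frac{w\,t_j}{\varepsilon\sqrt j}\Big\},\qquad f_j(\varepsilon)=w\,t_j\min\Big\{1,\sqrt{L_j(\varepsilon)/j}\Big\}.$$

Take $L_j(0)=\infty$, and take $f_j=0$ for $j\ge n$. The **tail cost** of $p$ is

$$\Phi_p(\varepsilon)=1+\sum_{j\ge1}f_j(\varepsilon).$$

**Theorem 1.** *For every prior satisfying (T) and every $\varepsilon\in[0,1]$,*

$$1+Q_p(\varepsilon)=\Theta\big(\Phi_p(\varepsilon)\big).$$

*The implied constants depend only on $\rho_0$, $z$ and $\kappa$.*

The theorem combines Propositions 3 and 4 below. To interpret the formula, note that about $j$ checks determine the valid mass with certainty to within $t_j$, and statistically to within about $t_j/\sqrt j$. The term $f_j$ is roughly the chance that a proposed token is still too close to the edge of the nucleus to classify.

**Proposition 3.** *Assume (T), and let $\theta=\min\{1-z,\kappa/2\}$. Let $s$ be the least index with $t_s\le\theta w$. Let $C$ contain $1,\dots,s$, and each later token independently with probability $1/2$. Then $Z\ge z$ always, and every $\varepsilon$-accurate sampler satisfies $1+\mathbb EN=\Omega(\Phi_p(\varepsilon))$ on this random constraint.* (App. C)

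The proof slightly lowers the density of valid tokens in one block of the tail. This pushes some earlier tokens out of the nucleus. The sampler must almost stop returning those tokens, so it must be able to detect the change. We then choose disjoint blocks whose detection costs add up to a constant fraction of $\Phi_p$.

## 4 Our Algorithm

The sampler proposes $x$ by ARS and estimates the sign of

$$D=A_x-\rho Z=(1-\rho)A_x-\rho B_x .$$

At each scale it checks the head of the vocabulary exhaustively and samples from the tail.

**Definition 3.** Take radii $r_j\in[0,t_j]$ for $j=1,2,4,\dots$, and let $J$ be the first of these scales with $r_J=0$. **Nucleus rejection sampling** (NRS) repeats the following round, independently, until it accepts.

1. Draw $x$ by ARS. If $x=1$, accept it. Otherwise set $j=1$.
2. Check all tokens of rank at most $j$. If $t_j>0$, also check $j$ independent draws from $p$ conditioned on rank greater than $j$.
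3. Assign mass $p_i$ to each valid token $i\le j$, and mass $t_j/j$ to each valid draw from step 2. Let $\hat A$ be the assigned mass before $x$, and $\hat B$ the rest. Set $\hat D=(1-\rho)\hat A-\rho\hat B$.
4. If $|\hat D|\le r_j$ and $j<J$, double $j$ and go to step 2.
5. Accept $x$ if $\hat D<0$. Otherwise reject it.

**Proposition 4.** *For $\varepsilon\in[0,1]$, let $\eta=\rho_0^2(1-\rho_0)z^2\varepsilon/112$ and $r_j=f_j(\eta)/w$. For every prior, NRS is $\varepsilon$-accurate. On every constraint with $Z\ge z$, its expected cost averaged over $\rho$ is $O(\Phi_p(\varepsilon))$.* (App. D)

A second choice of radii controls the error at each threshold separately and needs no lower bound on $Z$.

**Proposition 5.** *For $\varepsilon\in[0,1]$, let $\Lambda=\ln(8n/(\rho_0\varepsilon))$ and $r_j=t_j\min\{1,\sqrt{\Lambda/j}\}$. NRS has error at most $\varepsilon$ for every prior, every constraint and every $\rho\ge\rho_0$. Its expected cost averaged over $\rho$ is*

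$$O\Big(Z^{-2}\big(1+w\,\mathbb E\min\{R,\sqrt{R\Lambda}\}\big)\Big),$$

*with a constant depending only on $\rho_0$.* (App. D)

## 5 Results & Discussion

**A Small Error Replaces the Rank by Roughly Its Square Root.** The tail cost has simple forms in the main regimes.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) $1+Q_p(0)=\Theta(1+w\,\mathbb ER)$.*

*(b) If $0<\varepsilon\le n^{-3}$, then $1+Q_p(\varepsilon)=\Theta\big(1+w\,\mathbb E\min\{R,\sqrt{R\ln(1/\varepsilon)}\}\big)$.*

*(c) If $0<\varepsilon\le1$, then $Q_p(\varepsilon)=O(1/\varepsilon)$, whatever the vocabulary size.* (App. A)

In cases (a) and (b), Proposition 5 matches the lower bound. In those regimes, requiring accuracy at every threshold and for every constraint costs only a constant factor more.

**Power Laws Have Two Critical Exponents.** The table gives the order of $\Phi_p$ when $p_x\propto x^{-a}$, with constants depending on $a$. The exact cost grows polynomially in $n$ for $a<2$. The approximate cost grows polynomially in $1/\varepsilon$ only for $a<3/2$.

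| Exponent | $\varepsilon=0$ | $0<\varepsilon\le1/2$, with $n\ge2/\varepsilon^2$ |
|---|---|---|
| $0\le a<1$ | $n$ | $1/\varepsilon$ |
| $1<a<3/2$ | $n^{2-a}$ | $\varepsilon^{-(3-2a)/(2a-1)}$ |
| $3/2<a<2$ | $n^{2-a}$ | $(\ln(1/\varepsilon))^{2-a}$ |
| $a>2$ | $1$ | $1$ |

**A Small KL Divergence No Longer Ensures Speed.** The cost of ARS is at most the exponential of $\mathrm{KL}(p(\cdot\mid C)\,\|\,p)=-\ln Z$. Theorem 1 has the same order for every fixed $z<1$, however close to one. The relevant quantity is instead a Rényi entropy $H_\alpha$ of the prior. Arikan (1996) proved that, for $v>0$,

$$(1+\ln n)^{-v}\,e^{vH_{1/(1+v)}(p)}\le\mathbb ER^v\le e^{vH_{1/(1+v)}(p)}.$$

Suppose $w$ is bounded below. Up to logarithmic factors, the cost is then $e^{H_{1/2}(p)}$ for exact sampling and $e^{H_{2/3}(p)/2}$ for error $n^{-3}$.

**Scope.** We have not optimized the constants, and we do not claim that the factor $Z^{-2}$ is tight. The bounds concern black-box checks and do not restrict compiled grammar masks. They also do not apply when the nucleus is computed within the top $k$ valid tokens, since a scan up to the $k$th valid token then suffices. We report no experiments.

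## 6 Related Work

The closest work is Lipkin et al. (2025), whose sampler is step 1 of NRS and whose discussion of truncation prompted our question. Botta et al. (2025), Parys et al. (2026) and Golowich et al. (2026) study the cost of generating whole sequences with verifiers or process rewards. Ruiz et al. (2026) observe that nucleus sampling needs global normalization, unlike top-$k$ sampling. A recent preprint (arXiv:2612.18824) bounds nucleus probabilities when token scores are known only up to intervals. We know of no earlier bounds on constraint checks for masking followed by nucleus truncation.

The test in NRS uses established ideas. Sequential comparison of a mean with a random threshold appears in subsampled Metropolis–Hastings (Korattikara et al., 2014; Bardenet et al., 2014). The square-root saving from stopping such a test early is known in nested simulation (Broadie et al., 2011; Giles & Haji-Ali, 2019) and in replicable testing (Hopkins et al., 2024). Summing the head and sampling the tail is a standard estimator (e.g., Liu et al., 2019). Deshpande et al. (2014) study zero-error evaluation of threshold functions under a known input distribution.

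Our warm-up uses certificate and sensitivity arguments (Nisan, 1991). The main lower bound uses the change-of-measure method for adaptive experiments (e.g., Kaufmann et al., 2016). The quantity $\mathbb ER$ is the *guesswork* of Massey (1994). Our contribution is the matching pair of bounds for each prior and error level. The lower bound applies to all samplers, including those that never test nucleus membership.

## 7 Conclusion

Rejection sampling makes masking cheap because it never needs the normalizing constant. Applying nucleus truncation after the mask brings that constant back. For constraints of mass bounded below, priors satisfying (T), and on average over the threshold, the resulting cost is $\Theta(\Phi_p(\varepsilon))$. Exactness can require a constant fraction of the vocabulary, while error $n^{-3}$ never requires more than $O(\sqrt{n\ln n})$ checks.

## A Properties of the Tail Cost

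A **scale** is a power of two. We use Hoeffding's (1963) inequality in the following form. A sum of independent variables with ranges of lengths $c_i$ exceeds its mean by $r$ or more with probability at most $\exp(-2r^2/\sum_ic_i^2)$. The same bound holds for the lower tail.

**Lemma 1.** *For all $\varepsilon\ge0$,*

$$\sum_{j\ge1}f_j(\varepsilon)\le\sum_{\text{scales }j}jf_j(\varepsilon)\le2\sum_{j\ge1}f_j(\varepsilon),\qquad \Phi_p(\varepsilon/2)\le4\Phi_p(\varepsilon).$$

*Proof.* The sequence $f_j$ is nonincreasing, so the first claim is Cauchy condensation.

For $j\ge4$, put $i=\lfloor j/4\rfloor$. Then $t_i/\sqrt i\ge2t_j/\sqrt j$, so $f_j(\varepsilon/2)\le f_i(\varepsilon)$. Each $i$ arises from four values of $j$, and the terms with $j\le3$ are at most one each. Hence $\Phi_p(\varepsilon/2)\le4+4\sum_if_i(\varepsilon)$. ∎

Since $\Phi_p$ is nonincreasing, changing $\varepsilon$ by a constant factor changes $\Phi_p$ by at most a constant factor.

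**Proof of Corollary 1.** For $\Lambda\in[1,\infty]$, put $g(j)=\min\{1,\sqrt{\Lambda/j}\}$. Then $\sum_jt_jg(j)=\mathbb E\sum_{j<R}g(j)$. For $j\le R$ we have $g(R)\le g(j)\le g(R)\sqrt{R/j}$. So the inner sum lies between $Rg(R)-1$ and $2Rg(R)$, and

$$1+w\sum_jt_jg(j)=\Theta\big(1+w\,\mathbb E\min\{R,\sqrt{R\Lambda}\}\big).\tag{1}$$

Taking $\Lambda=\infty$ gives (a).

For (b), we always have $L_j\le\ln(1/\varepsilon)$. If $wt_j\ge1/n$, then $wt_j/\sqrt j\ge n^{-3/2}\ge\sqrt\varepsilon$, so $L_j\ge\frac12\ln(1/\varepsilon)$. The remaining indices have $\sum wt_j\le1$. Now apply (1) with $\Lambda=\ln(1/\varepsilon)$.

For (c), use $wt_j\le1$ and substitute $v=\varepsilon\sqrt y$:

$$\sum_jf_j\le\int_0^{\varepsilon^{-2}}\sqrt{\frac{\ln(1/(\varepsilon\sqrt y))}{y}}\,dy=\frac2\varepsilon\int_0^1\sqrt{\ln(1/v)}\,dv=\frac{\sqrt\pi}{\varepsilon}.\qquad∎$$

**The power-law table.** Here $w=\Theta(1)$, and the column $\varepsilon=0$ is the order of $\mathbb ER$. In the other column, only indices $j<\varepsilon^{-2}\le n/2$ contribute. For these, $t_j=\Theta(1)$ if $a<1$, and $t_j=\Theta(j^{1-a})$ if $a>1$. Lemma 1 lets us ignore constants inside the logarithm.

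- For $a<1$, the indices of order $\varepsilon^{-2}$ contribute $\Omega(1/\varepsilon)$, matching (c).
- For $1<a<3/2$, put $j_*=\varepsilon^{-2/(2a-1)}$. The sum is $O\big(\sum_{j<j_*}j^{1/2-a}\sqrt{\ln(j_*/j)}\big)=O(j_*^{3/2-a})$. The indices $j\le j_*/2$ give a matching lower bound.
- For $3/2<a<2$, put $\Lambda=\ln(1/\varepsilon)$. The indices $j\le\Lambda$ contribute $\Theta(\Lambda^{2-a})$ as $\varepsilon\to0$. The others contribute $O(\sqrt\Lambda\sum_{j>\Lambda}j^{1/2-a})=O(\Lambda^{2-a})$.
- For $a>2$, the sum $\sum_jt_j$ is bounded.

## B Proofs for §3.1 (Fixed Threshold)

**Proof of Proposition 1.** Fix $C$, a token $x\in K_\rho(C)$, and a set $T$ containing fewer than $k(x)$ valid tokens of $[x,n]$. Consider the runs that check exactly $T$ and return $x$.

Form $C'$ by deleting from $C$ all tokens of $[x,n]$ outside $T$. Since $k(x)>0$, we have $A_x>0$, so $C'$ is nonempty. The two constraints agree on $T$, so the same random seeds produce the same runs under $C'$. Under $C'$, the valid mass before $x$ is still $A_x$, and the remaining valid mass is at most $(1-\rho)A_x/\rho$. Hence $x\notin K_\rho(C')$.

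In case (a), these runs must therefore have probability zero. There are finitely many pairs $(x,T)$, so $N\ge k(X)$ almost surely, which proves (a).

In case (b), these runs have $W=0$ almost surely, as do the runs with $X\notin K_\rho(C)$. By Cauchy–Schwarz,

$$\sum_{x\in K_\rho(C)}p_x\sqrt{k(x)}\le\mathbb E[W\sqrt N]\le\sqrt{\mathbb E[W^2]\,\mathbb EN}.$$

The left side equals $\mathbb EW\cdot\mathbb E_{\nu_{\rho,C}}\sqrt{k}$, which proves (b). ∎

**Proof of Proposition 2.** Put $m=(1-\rho)/2\le1/4$. Let $p_1=\rho(1-m/2)$ and $p_2=1-m-p_1=3m/2-m^2$. Spread mass $m$ evenly over the other $n-2$ tokens. Then $p_1\ge p_2\ge m$.

Let $C$ contain tokens 1 and 2 and half of the others. Then $Z=1-m/2\ge7/8$ and $A_2=\rho Z$, so token 2 has target probability zero. Adding any token $y\notin C$ increases $Z$ and gives token 2 target probability at least $m$.

The error is at most $m/4$ on both constraints. So the sampler's probability of returning 2 differs between them by at least $m/2$. Runs with the same seed agree until $y$ is checked. Thus, under $C$, each of the $(n-2)/2$ invalid tokens is checked with probability at least $m/2$. Summing over these tokens gives the claim. ∎

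## C Proofs for §3.2 (Lower Bound)

Use $\theta$ and $s$ from Proposition 3, and fix an $\varepsilon$-accurate sampler. Constants in this section depend only on $\rho_0,z,\kappa$. Token 1 is never discarded, so (T) forces $\kappa\le1$. Hence $\theta\le1/2$ and $s\ge2$.

Let $H=\{1,\dots,s\}$. Then $p(H)\ge1-\theta\ge\max\{z,1/2\}$, so the accuracy guarantee applies to every $C\supseteq H$. Define

$$U=\{x\in H:F_x\ge\rho_0\}.$$

By (T) and $t_s\le\kappa w/2$, we have $\kappa w/2\le p(U)\le w$.

### C.1 An Output Event That Reveals the Valid Mass

Put $c_1=\kappa\rho_0/2$ and $c_2=2/(\rho_0(1-\rho_0))$.

**Lemma 2.** *Let $[u,u+r]\subseteq[p(H),1]$, and let $G$ be the event that $X\in U$ and $F_X/\rho\in[u,u+r]$. Fix $C\supseteq H$, draw $\rho$ uniformly from $[\rho_0,1]$, and draw $X\sim\nu_{\rho,C}$. Then:*

1. *$\Pr(G)\le c_2wr$.*
2. *If $Z\le u$, then $\Pr(G)=0$.*
3. *If $Z>u+r$, then $\Pr(G)\ge c_1wr$.*

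*Proof.* For $x\in U$ we have $A_x=F_x$. So $x$ is in the nucleus exactly when $F_x/\rho<Z$, which proves claim 2. When $x$ is in the nucleus, the nucleus has mass at least $F_x\ge\rho_0$. In that case $p_x\le\nu_{\rho,C}(x)\le p_x/\rho_0$.

The condition $F_x/\rho\in[u,u+r]$ says that $\rho\in[F_x/(u+r),\,F_x/u]$. This interval lies in $[\rho_0,1]$, because $\rho_0\le F_x\le u$ and $u+r\le1$. Its length $F_xr/(u(u+r))$ lies between $\rho_0r$ and $2r$.

The density of $\rho$ is $1/(1-\rho_0)\ge1$. Integrating over $\rho$ and summing over $x\in U$ gives claims 1 and 3. ∎

### C.2 The Cost of One Block

Put $\ell_0=2\ln(2e(c_2+1)/c_1)$, so that $\ell_0\ge2$. Let $N_S$ be the number of checked tokens in a set $S$.

**Lemma 3.** *Let $S\subseteq\{s+1,\dots,n\}$ have mass $m>0$, with $p_i\le m/d$ for all $i\in S$. Suppose that*

$$\ell_0\le\ell\le d/72\qquad\text{and}\qquad\varepsilon\le e^{-\ell}\,wm/\sqrt d .$$

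*Then, on the random constraint of Proposition 3, $\mathbb EN_S\ge(c_1/77)\,wm\sqrt{\ell d}$.*

*Proof.* Condition on $C_0=C\setminus S$. We prove the bound for each value of $C_0$. Set

$$r=m\sqrt{\ell/(2d)}\le m/12,\qquad\gamma=3r/m\le1/4,\qquad u=p(C_0)+m/2-2r .$$

Then $[u,u+r]\subseteq[p(H),1]$. Since $\ell\ge2$, we also have $\varepsilon\le e^{-\ell}wr$.

Let $P$ be the law of the run when each token of $S$ is independently valid with probability $1/2$. Let $P'$ be its law when that probability is $1/2-\gamma$. The mean of $Z$ is $u+2r$ under $P$, and $u-r$ under $P'$. Since $\sum_{i\in S}p_i^2\le m^2/d$, Hoeffding's inequality gives

$$P(Z\le u+r)\le e^{-\ell},\qquad P'(Z>u)\le e^{-\ell}.$$

Let $\pi=P(G)$ and $\pi'=P'(G)$, where $X$ is now the sampler's output. For each $C$, accuracy puts the probability of $G$ within $\varepsilon$ of its value in Lemma 2. Using $\ell\ge\ell_0$,

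$$\pi\ge(1-e^{-\ell})c_1wr-\varepsilon\ge c_1wr/2,$$

$$\pi'\le e^{-\ell}c_2wr+\varepsilon\le(c_2+1)e^{-\ell}wr .$$

In particular, $\ln(\pi/\pi')-1\ge\ell-\ell_0/2\ge\ell/2$.

Consider the transcript consisting of $\rho$, the random seed and the answers. Let $\mathcal K$ be the KL divergence of its law under $P$ from its law under $P'$. The transcript determines $G$. Data processing and the inequality $(1-\pi)\ln(1-\pi)\ge-\pi$ give

$$\mathcal K\ge\pi\ln\frac\pi{\pi'}+(1-\pi)\ln\frac{1-\pi}{1-\pi'}\ge\pi\Big(\ln\frac\pi{\pi'}-1\Big)\ge\frac{c_1wr\ell}4 .$$

On the other hand, $\rho$ and the seed have the same law under $P$ and $P'$, and the answers outside $S$ are fixed. Each newly checked token of $S$ gives a fresh Bernoulli answer. By the chain rule,

$$\mathcal K=-\tfrac12\ln(1-4\gamma^2)\,\mathbb E_PN_S\le3\gamma^2\,\mathbb E_PN_S=\frac{27\ell}{2d}\,\mathbb E_PN_S .$$

Combining the two bounds gives $\mathbb E_PN_S\ge c_1wrd/54\ge(c_1/77)\,wm\sqrt{\ell d}$. ∎

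### C.3 Summing over Blocks

**Proof of Proposition 3.** An arbitrary dyadic block may carry too little mass, or it may be dominated by a few tokens. We select blocks that have neither defect and that together account for the tail cost.

*Step 1: Remove the head.* Put $\tau_j=t_{\max\{j,s\}}$. We claim that

$$\tau_j\ge\theta t_j/2\qquad\text{for } j\ge2/\theta.\tag{2}$$

This is immediate if $j\ge s$. If $j<s$, then $p_s\le w/(s-1)\le\theta w/2$. Minimality of $s$ then gives $t_s=t_{s-1}-p_s>\theta w/2\ge\theta t_j/2$.

*Step 2: Restrict to active scales.* Let $M=8640\,\ell_0/\theta$. For a scale $j$ with $\tau_j>0$, define

$$\lambda_j=\ln\frac{w\tau_j}{\varepsilon\sqrt j},$$

with $\lambda_j=\infty$ if $\varepsilon=0$. Call $j$ **active** if $j\ge M$, $\tau_j>0$ and $\lambda_j\ge M$. Both $\tau_j$ and $\lambda_j$ are nonincreasing. So the active scales are consecutive, and the first, if there is one, is below $2M$. For active $j$, put

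$$h_j=\min\{j,\sqrt{j\lambda_j}\},\qquad\psi_j=w\tau_jh_j .$$

Let $\varepsilon^*=2e^M\varepsilon/\theta$. Suppose a scale $j\ge M$ has $f_j(\varepsilon^*)>0$. By (2), $\lambda_j\ge L_j(\varepsilon^*)+M$. Hence $j$ is active and $jf_j(\varepsilon^*)\le2\psi_j/\theta$. The scales below $M$ contribute at most $2M$ to $\sum jf_j(\varepsilon^*)$. Lemma 1 now gives

$$\Phi_p(\varepsilon)=O(\Phi_p(\varepsilon^*))=O\Big(1+\sum_{j\text{ active}}\psi_j\Big).\tag{3}$$

*Step 3: Restrict to peaks.* Call an active scale $j$ a **peak** if $\psi_i\le\frac65\psi_j$ for each active $i\in\{j/2,2j\}$.

From any other active scale, move to a neighbor where $\psi$ is larger by a factor exceeding $6/5$, and repeat. The walk cannot reverse direction, so it ends at a peak. For each $i\ge1$, at most two starting scales reach a given peak in $i$ moves. Since $1+2\sum_{i\ge1}(5/6)^i=11$,

$$\sum_{j\text{ active}}\psi_j\le11\sum_{j\text{ peak}}\psi_j.\tag{4}$$

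The first active scale has $\psi_j\le2M$, so we may set it aside.

*Step 4: Give each remaining peak a block.* If $2j$ is active, let $S_j$ consist of the tokens $i$ with $\max\{j,s\}<i\le\max\{2j,s\}$. If $j$ is the last active scale, let $S_j$ consist of all tokens $i>\max\{j,s\}$. These blocks are disjoint.

First, the mass $m_j=p(S_j)$ is at least $\tau_j/10$. For the last active scale, $m_j=\tau_j$. For any other peak, $m_j=\tau_j-\tau_{2j}$. If $\tau_{2j}>0.9\,\tau_j$, then

$$\lambda_{2j}\ge\lambda_j-\ln(\sqrt2/0.9)\ge0.9\,\lambda_j .$$

This would give $\psi_{2j}>0.9\sqrt{1.8}\,\psi_j>\frac65\psi_j$, which is impossible at a peak.

Second, no token of $S_j$ is heavy. The scale $j/2$ is active and $h_{j/2}\ge h_j/2$. The peak condition therefore gives $\tau_{j/2}\le3\tau_j$. By monotonicity of $p$ and (2), each $i\in S_j$ satisfies

$$p_i\le p_j\le\frac{2t_{j/2}}j\le\frac{12\tau_j}{\theta j}\le\frac{m_j}d,\qquad\text{where } d=\frac{\theta j}{120}.$$

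*Step 5: Apply Lemma 3.* Take $\ell=\min\{\lambda_j,d/72\}$. The choice of $M$ ensures $\ell\ge\ell_0$. Also $wm_j/\sqrt d\ge w\tau_j/\sqrt j\ge e^\ell\varepsilon$. Lemma 3 applies and gives

$$\mathbb EN_{S_j}\ge(c_1/77)\,wm_j\sqrt{\ell d}=\Omega(\psi_j).$$

All these expectations refer to the same random constraint, and the blocks are disjoint. Hence $\sum_{j\text{ peak}}\psi_j=O(1+\mathbb EN)$. Combining this with (3) and (4) completes the proof. ∎

## D Proofs for §4 (NRS)

### D.1 One Round

Fix $C$. Put $\sigma_j=t_j/\sqrt j$ and $b=2/((1-\rho_0)Z)$. Sums over $j$ in this subsection and the next run over scales.

The proposal $x$ is independent of $\rho$, and $\Pr(x\ne1)\le w/Z$. Accepting $x=1$ is always correct. Condition on a proposal $x\ne1$, and draw the tail samples for all scales in advance.

**Estimation error.** At scale $j$, let $\Delta_j=\max\{|\hat A-A_x|,|\hat B-B_x|\}$. This variable is independent of $\rho$, and $|\hat D-D|\le\Delta_j\le t_j$. Both estimates are unbiased. When $t_j>0$, Hoeffding's inequality and integration give, for $r\ge0$,

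$$\Pr(\Delta_j>r)\le4e^{-2r^2/\sigma_j^2},\qquad\mathbb E(\Delta_j-r)_+\le3\sigma_je^{-2r^2/\sigma_j^2}.\tag{5}$$

Since $D=A_x-\rho Z$, for every $u\ge0$ we also have

$$\Pr_\rho(|D|\le u)\le bu.\tag{6}$$

**Wrong decisions.** A decision at scale $j$ has $|\hat D|\ge r_j$, with strict inequality if $j<J$. It is wrong only if exactly one of $D$ and $\hat D$ is negative. A wrong decision at scale $j$ therefore implies

$$\Delta_j>r_j\qquad\text{and}\qquad|D|\le\Delta_j-r_j.\tag{7}$$

**Cost.** Scale $j$ uses at most $2j$ checks. Scale $2j$ is reached only if $j<J$ and $|D|\le r_j+\Delta_j$. By (5) and (6), the expected cost of a round, averaged over $\rho$, is at most

$$\frac1Z+\frac wZ\Big(2+4b\sum_{j<J}j\,(r_j+3\sigma_j)\Big).\tag{8}$$

**From rounds to samples.** For fixed $\rho$, let $\alpha_\rho$ be the probability that a round accepts. Let $\beta_\rho$ be the probability that it decides wrongly. Rounds are independent, so the total expected cost is at most the expected cost of one round divided by $\alpha_\rho$.

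Let $g(x)$ be the probability that a round proposes and accepts $x$. Let $g^*(x)=p_x\mathbf 1\{x\in K_\rho(C)\}/Z$. Then $\|g-g^*\|_1=\beta_\rho$ and $\|g^*\|_1\ge\rho_0$. The output law and the target are the normalizations of $g$ and $g^*$. By the triangle inequality,

$$\text{error at }\rho\ \le\ \beta_\rho/\rho_0.\tag{9}$$

### D.2 Proof of Proposition 4

We first show that, for every proposal $x\ne1$,

$$\sum_{j\le J}\mathbb E(\Delta_j-r_j)_+\le14\eta/w.\tag{10}$$

Terms with $r_j=t_j$ vanish, which settles the case $\eta=0$. Assume $\eta>0$.

For any other $j<J$, we have $r_j=\sigma_j\sqrt{\ln(w\sigma_j/\eta)}$. By (5), its term is at most $3\eta^2/(w^2\sigma_j)$. Every $j<J$ has $\sigma_j>\eta/w$, and halving $j$ multiplies $\sigma_j$ by at least $\sqrt2$. These terms therefore sum to at most $3(\eta/w)/(1-2^{-1/2})\le11\eta/w$.

Finally, $\sigma_J\le\eta/w$, so the last term is at most $3\eta/w$. This proves (10).

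*Accuracy.* By (6), (7) and (10),

$$\mathbb E_\rho\beta_\rho\le\frac wZ\cdot b\cdot\frac{14\eta}w\le\frac{28\eta}{(1-\rho_0)z^2}.$$

By (9) and the choice of $\eta$, the average error is at most $\rho_0\varepsilon/4\le\varepsilon$.

*Acceptance at every threshold.* A proposal lies in $K_{\rho_0/2}(C)$ with probability at least $\rho_0/2$. Such a proposal has $D<-\rho_0z/2$ for every $\rho\ge\rho_0$. By (7), rejecting it requires $x\ne1$ and $\sum_j(\Delta_j-r_j)_+\ge\rho_0z/2$. Markov's inequality and (10) give

$$\alpha_\rho\ge\frac{\rho_0}2-\frac wz\cdot\frac2{\rho_0z}\cdot\frac{14\eta}w\ge\frac{\rho_0}4 .$$

*Cost.* For $j<J$ we have $L_j(\eta/4)=L_j(\eta)+\ln4\ge1$. So both $r_j$ and $\sigma_j$ are at most $f_j(\eta/4)/w$. By (8) and Lemma 1, a round costs $O(\Phi_p(\eta/4))=O(\Phi_p(\varepsilon))$ on average over $\rho$. Repetition multiplies this by at most $4/\rho_0$. ∎

### D.3 Proof of Proposition 5

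Fix any $C$ and $\rho\ge\rho_0$. By (7), a wrong decision requires $\Delta_j>r_j$ at some scale. This is impossible if $r_j=t_j$. Otherwise it has probability at most $4e^{-2\Lambda}$, by (5). Fewer than $n$ scales have $t_j>0$, so

$$\beta_\rho\le4ne^{-\Lambda}=\rho_0\varepsilon/2 .$$

By (9), the error is at most $\varepsilon$. Also $\alpha_\rho\ge\rho_0-\beta_\rho\ge\rho_0/2$.

Since $\Lambda\ge1$, we have $\sigma_j\le r_j$. Substitute this into (8), apply Cauchy condensation to the nonincreasing sequence $t_j\min\{1,\sqrt{\Lambda/j}\}$, and use (1). This gives the stated cost. ∎
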